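# On the Bang-Bang Principle for Quasilinear Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Definitions

When a control enters linearly and is subject to pointwise bounds, the Kuhn–Tucker conditions give a *weak* bang-bang principle: the optimal control is at one of its bounds wherever the adjoint state is not zero. This is the last conclusion of the theorem of *Staib* ([23], Theorem 3.2) on parabolic equations whose flux depends nonlinearly on the gradient.

The bang-bang principle proper says that the control is at a bound almost everywhere. It is known for many linear and semilinear problems. We know of no proof for equations whose principal coefficients depend on the gradient. Remark 3.8 surveys earlier work.

The usual proof rests on unique continuation and backward uniqueness for the adjoint equation, and neither is available here. The principal coefficients of that equation are only as regular as the gradient of the state. A bounded control makes this gradient Hölder continuous, but in general not Lipschitz continuous in space or in time. For Hölder coefficients both properties are false ([20], [19]).

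We overcome this for strong solutions of the autonomous Dirichlet problem

$$y_t-\operatorname{div}G(x,y,\nabla y)+g(x,y,\nabla y)=u,\qquad \alpha(x)\le u(x,t)\le\beta(x), \tag{1}$$

in any dimension. The flux $G$ is elliptic and $C^2$, and $g$ is $C^1$. No growth or smallness condition is imposed. Theorem 3.5 shows that every optimal control is bang-bang in the following problems:

- reaching in minimal time an equilibrium whose control stays uniformly inside the bounds;
- minimizing at a fixed time the $L^2$- or $L^1$-distance to an equilibrium that cannot be reached by that time, under monotonicity assumptions (and, for $L^1$, with the equilibrium control uniformly inside the bounds);
- minimizing the final time plus any locally Lipschitz terminal cost;
- reaching in minimal time a sublevel set of any such cost, for almost every level.

For a fixed final time and a general terminal cost that is not critical at the optimal final state, we obtain the principle on a terminal time interval.

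In section 2 we prove unique continuation from sets of positive measure for parabolic equations whose principal coefficients are $\frac13$-Hölder in time and only log-Lipschitz in space. The proof allows any modulus as in Definition 1.1. The earlier theorems [8], [9], [14] need Lipschitz bounds in space. In section 3 we show that the adjoint equation of (1) belongs to this class, and we replace backward uniqueness by conservation of the Hamiltonian.

**Definition 1.1** A function $\omega:(0,\infty)\to(0,\infty)$ is a *regular Osgood modulus* if $\omega(r)/\sqrt r$ is nondecreasing, $\omega(r)/r$ is nonincreasing and at least $1$, and $\int_0^1dr/\omega(r)=\infty$.

Such a function is continuous, increases strictly from $0$ to $\infty$, and satisfies

$$\omega(kr)\le\max\{k,\sqrt k\}\,\omega(r)\qquad\forall\,k,r>0. \tag{2}$$

The main example is the *log-Lipschitz modulus* $\omega(r)=r(2+\log^+(1/r))$.

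**Definition 1.2** For a locally Lipschitz function $f$ on a Banach space $X$, let $f^\circ(z,h)$ be the Clarke derivative [5]. It is continuous and sublinear in $h$. The subdifferential is

$$\partial f(z):=\{\phi\in X^*\mid\phi(h)\le f^\circ(z,h)\ \ \forall\,h\in X\}.$$

We write $B_r(x)$ for an open ball in $\mathbb R^n$, $B_r:=B_r(0)$, and $|Z|$ for Lebesgue measure. The constant $C$ may change from line to line.

## 2 Unique Continuation

We begin with a Carleman estimate. For $x\in\mathbb R^n$ and $s>0$ set

$$\gamma:=(|x|^2+s)^{1/4},\qquad \varphi:=-\log s+s^{1/4}-\frac{|x|^2}{8s}.$$

**Lemma 2.1** *There are $\delta,\tau_0,C>0$, depending only on $n$, and numbers $\eta=\eta(n,\tau)>0$ with the following property. Let $\tau\ge\tau_0$, $0<a\le1/256$ and $D:=B_1\times(a,1)$. Let $M$ be a smooth symmetric matrix function on $\overline D$ with*

$$|M-I|+\gamma^2|\nabla M|+\gamma^4|M_s|\le\delta\gamma. \tag{3}$$

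*Let $v\in C([a,1];L^2(B_1))\cap L^2(a,1;H^1_0(B_1))$ satisfy $v(\cdot,1)=0$ and*

$$\tau v_s+\operatorname{div}(M\nabla v)=F_0+\operatorname{div}F,\qquad F_0,F\in L^2(D).$$

*Then for every measurable $Z\subseteq B_{8\sqrt a}$ with $|Z|\ge(1-\eta)|B_{8\sqrt a}|$,*

$$\int_D\gamma\Big(|\nabla v|^2+\frac{\tau^2}{s}v^2\Big)e^{2\tau\varphi}\le C\int_D\Big(\frac s\tau F_0^2+\tau|F|^2\Big)e^{2\tau\varphi}+C\tau^2\int_Z(v^2e^{2\tau\varphi})(x,a)\,dx. \tag{4}$$

**Proof.** Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(D,d\mu)$, where $d\mu=dx\,ds/s$. Set

$$W:=\tfrac12Mx,\qquad V:=\frac{2|x|^2-Mx\cdot x}{16s}-1+\frac{s^{1/4}}4,\qquad e(w):=s|\nabla w|^2+\tau^2\Big(1+\frac{|x|^2}s\Big)w^2.$$

The conjugated operator $Pw:=se^{\tau\varphi}(\tau\partial_s+\operatorname{div}M\nabla)(e^{-\tau\varphi}w)$ equals

$$Pw=P_1w+P_2w+\tfrac\tau2\big(\operatorname{div}W-\tfrac n2\big)w,$$

where

$$P_1w:=\tau\big(sw_s+W\cdot\nabla w+\tfrac n4w\big),\qquad P_2w:=s\operatorname{div}(M\nabla w)-\tau^2Vw.$$

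Since $|x|\le\gamma^2$ and $s\le\gamma^4$, condition (3) gives $DW=\frac12I+O(\delta\gamma)$ and $sM_s=O(\delta\gamma)$. For small $\delta$ we have $|M-I|\le\frac12$. Hence $V\ge|x|^2/(32s)-1$, and so

$$V\ge\frac1{128}\Big(1+\frac{|x|^2}s\Big)-2\cdot\mathbf 1_{\{|x|^2\le64s\}}. \tag{5}$$

(a) Let first $w\in W^{2,1}_2(D)$ vanish for $|x|=1$ and for $s=1$. Write $J:=M\nabla w\cdot\nabla w$. Integration by parts with respect to $dx\,ds$ gives

$$\begin{aligned}
2\int_Dsw_s\operatorname{div}(M\nabla w)&=a\int_{B_1}J(x,a)\,dx+\int_D(1+O(\delta\gamma))J,\\
2\int_D(W\cdot\nabla w)\operatorname{div}(M\nabla w)&=\int_a^1\!\!\int_{\partial B_1}(W\cdot x)J+\int_D\big(\tfrac n2-1+O(\delta\gamma)\big)J,\\
\tfrac n2\int_Dw\operatorname{div}(M\nabla w)&=-\tfrac n2\int_DJ.
\end{aligned}$$

The integral over $\partial B_1$ is nonnegative. For the potential term we find

$$-\tfrac2\tau(P_1w,Vw)=\int_{B_1}(Vw^2)(x,a)\,dx+\int_D\Big(sV_s+W\cdot\nabla V+\big(\operatorname{div}W-\tfrac n2\big)V\Big)w^2d\mu.$$

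The operator $s\partial_s+\frac12x\cdot\nabla$ annihilates $|x|^2/s$. By (3), the last bracket therefore equals $s^{1/4}/16+O(\delta\gamma(1+|x|^2/s))$. Adding up,

$$\tfrac2\tau(P_1w,P_2w)\ge\int_{B_1}(aJ+\tau^2Vw^2)(x,a)\,dx+\frac{\tau^2}{16}\int_Ds^{1/4}w^2d\mu-C\delta\int_D\gamma\,e(w)\,d\mu. \tag{6}$$

Next, $\sqrt s\,|\nabla\gamma|\le\gamma/2$ implies

$$-(\gamma w,P_2w)\ge\int_D\gamma\Big(\frac s4|\nabla w|^2+(\tau^2V-1)w^2\Big)d\mu.$$

We have $\gamma\le3s^{1/4}$ where $|x|^2\le64s$. So (5) and Young's inequality give, for large $\tau$,

$$\int_D\gamma\,e(w)\,d\mu\le C\tau^{-2}\|P_2w\|^2+C\tau^2\int_Ds^{1/4}w^2d\mu. \tag{7}$$

Finally,

$$\|P_2w\|^2+2(P_1w,P_2w)\le\|P_1w+P_2w\|^2\le2\|Pw\|^2+C\delta^2\tau^2\|\gamma w\|^2.$$

Divide this by $\tau$, insert (6) and (7), and use (5) at $s=a$. For small $\delta$ the error terms are absorbed, and

$$\int_D\gamma\,e(w)\,d\mu+\int_{B_1}e(w)(x,a)\,dx\le\frac C\tau\|Pw\|^2+C\tau^2\int_{B_{8\sqrt a}}w(x,a)^2dx.$$

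The Hölder and Sobolev inequalities on $B_{8\sqrt a}$ show that

$$\int_{B_{8\sqrt a}\setminus Z}w(x,a)^2dx\le C\eta^{1/(n+1)}\int_{B_1}e(w)(x,a)\,dx,$$

with $C$ independent of $a$. We choose $\eta$ so that $\tau^2\eta^{1/(n+1)}$ is small and obtain

$$\int_D\gamma\,e(w)\,d\mu\le\frac C\tau\|Pw\|^2+C\tau^2\int_Zw(x,a)^2dx. \tag{8}$$

(b) Now let $w:=e^{\tau\varphi}v$ and $\tilde F:=e^{\tau\varphi}F$. Then

$$Pw=se^{\tau\varphi}F_0+s\operatorname{div}\tilde F+\tfrac\tau4x\cdot\tilde F.$$

Let $z$ be the weak solution of

$$Pz-2\tau^2z=s\operatorname{div}\tilde F+\tfrac\tau4x\cdot\tilde F$$

which vanishes for $|x|=1$ and for $s=1$. This problem is well posed for decreasing $s$. Test it with $-z$ in $L^2(d\mu)$. The first order part of $P$, together with its term $\frac\tau2\operatorname{div}W$, contributes $\frac\tau2\int z(x,a)^2dx$. The right side contributes at most $C\int\sqrt s\,|\tilde F|\,e(z)^{1/2}d\mu$. Thus (5) gives

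$$\tau\int_{B_1}z(x,a)^2dx+\int_De(z)\,d\mu\le C\int_D|\tilde F|^2dx\,ds. \tag{9}$$

The difference satisfies $P(w-z)=se^{\tau\varphi}F_0-2\tau^2z\in L^2(D)$. Hence $w-z\in W_2^{2,1}(D)$, and (8) applies to it. By (9), each of the three quantities

$$\tau^{-1}\|2\tau^2z\|^2,\qquad\tau^2\int_{B_1}z(x,a)^2dx,\qquad\int_D\gamma\,e(z)\,d\mu$$

is at most $C\tau\int_D|\tilde F|^2$. Therefore $\int\gamma\,e(w)\,d\mu$ is bounded by the right side of (4). It remains to note that $(s|\nabla v|^2+\tau^2v^2)e^{2\tau\varphi}\le2e(w)$. $\diamond$

For the rest of this section, $\Omega\subseteq\mathbb R^n$ is open and connected, and

$$p\in C([t_0,t_1];L^2(\Omega))\cap L^2(t_0,t_1;H^1(\Omega))$$

is a weak solution of the backward equation

$$p_t+\operatorname{div}(A\nabla p+b_1p)+b_2\cdot\nabla p+b_0p=0. \tag{10}$$

No boundary condition is imposed. All coefficients are real, bounded and measurable. The matrix $A$ need not be symmetric. We assume that

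$$A\xi\cdot\xi\ge\nu|\xi|^2,\qquad|A(x,t)-A(x',t')|\le L\big(\omega(|x-x'|)+|t-t'|^{1/3}\big), \tag{11}$$

with $\nu>0$ and a regular Osgood modulus $\omega$.

If $A$ is not Lipschitz, we can use Lemma 2.1 only on balls which shrink as $\tau$ grows. For $0<\epsilon\le1$ and $\tau\ge1$ define their radius $\rho=\rho(\tau)$ by

$$\sqrt\tau\;\omega(\rho/\sqrt\tau)=\epsilon. \tag{12}$$

From $\omega(r)\ge r$ and (2) we get

$$\rho(\tau)\le\epsilon,\qquad\rho(K\tau)\ge\rho(\tau)/\sqrt K\quad(K\ge1). \tag{13}$$

In particular $\rho(\tau)\ge\rho(1)/\sqrt\tau$, which is at least $1/\tau$ for large $\tau$.

The Osgood condition enters only through the relation

$$\sum_{j\ge1}\rho(K^j\tau)=\infty\qquad(K>1). \tag{14}$$

To prove it, put $r_j:=\rho(1)/(K^j\tau)$ and $r:=\rho(K^j\tau)/\sqrt{K^j\tau}$, so that $r\ge r_j$. Since $r/\omega(r)$ is nondecreasing,

$$\rho(K^j\tau)=\frac{\epsilon r}{\omega(r)}\ge\frac{\epsilon r_j}{\omega(r_j)}\ge\frac\epsilon{\log K}\int_{r_{j+1}}^{r_j}\frac{d\sigma}{\omega(\sigma)},$$

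and (14) follows. We write

$$N(x_0,r):=\int_{B_r(x_0)}p(x,t_0)^2dx.$$

**Lemma 2.2** *Let $\Omega'\Subset\Omega$ and $\|p\|_{L^2(t_0,t_1;H^1)}\le1$. There are positive constants $\epsilon,c_1,\Lambda,a_0,\tau_1$ such that the following holds for $x_0\in\Omega'$, $\tau\ge\tau_1$ and $\rho=\rho(\tau)$.*

*(a) For $0<a\le a_0$,*

$$N(x_0,c_1\rho)\le e^{-\tau/9}+a^{-2\tau}N(x_0,8\Lambda\sqrt a\,\rho).$$

*(b) If $x_0$ is a density point of $\{x\mid p(x,t_0)=0\}$, then $N(x_0,c_1\rho)\le e^{-\tau/9}$.*

**Proof.** All constants are independent of $x_0$, $\tau$ and $a$. Until $\epsilon$ is fixed, the constants $C$ are also independent of $\epsilon$.

*Scaling.* Let $S$ be the square root of the symmetric part of $A(x_0,t_0)$. Its eigenvalues lie in a fixed interval $[1/\Lambda,\Lambda]$. For small $\epsilon\le1/\Lambda$ the function

$$v(x,s):=p\big(x_0+\rho Sx,\ t_0+\rho^2(s-a)/\tau\big)$$

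is defined on $B_2\times[a,2]$ and solves

$$\tau v_s+\operatorname{div}(\hat A\nabla v+\hat b_1v)+\hat b_2\cdot\nabla v+\hat b_0v=0,\qquad|\hat b_i|\le C\epsilon. \tag{15}$$

Here $\hat A$ is $S^{-1}AS^{-1}$ minus a constant skew matrix. Such a matrix does not affect the equation, and we choose it so that $\hat A(0,a)=I$. Since $\rho\ge1/\tau$ for large $\tau$,

$$\int_D(v^2+|\nabla v|^2)\le C\tau^{n+3}. \tag{16}$$

*Smoothing.* To $(x,s)\in\overline D$, with $\gamma=\gamma(x,s)$, attach the box

$$|x'-x|\le\gamma^2/\sqrt\tau,\qquad0\le s'-s\le\gamma^4/\sqrt\tau.$$

By (11), (2) and (12), the oscillation of $\hat A$ on this box is at most

$$C\omega(\rho\gamma^2/\sqrt\tau)+C(\rho^2\gamma^4\tau^{-3/2})^{1/3}\le C\epsilon^{2/3}\gamma/\sqrt\tau.$$

In the same way, $|\hat A-I|\le C\omega(\rho\gamma^2)+C(\rho^2\gamma^4)^{1/3}\le C\epsilon^{2/3}\gamma$.

Take a probability density in $C_c^\infty(B_1\times(0,1))$ and rescale it to the box. Let $\tilde A(x,s)$ be the mean of $\hat A$ with respect to this kernel. The derivatives of the kernel in $x$ and $s$ have integral zero, and their $L^1$-norms are at most $C\sqrt\tau/\gamma^2$ and $C\sqrt\tau/\gamma^4$, respectively. Hence $\tilde A$ is smooth and

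$$\sqrt\tau\,|\tilde A-\hat A|+|\tilde A-I|+\gamma^2|\nabla\tilde A|+\gamma^4|\tilde A_s|\le C\epsilon^{2/3}\gamma. \tag{17}$$

Let $M$ and $M'$ be the symmetric and skew parts of $\tilde A$. For small $\epsilon$, the matrix $M$ satisfies (3).

*Use of Lemma 2.1.* Fix a cutoff $\zeta(x,s)$ which equals $1$ for $|x|\le\frac12$, $s\le\frac12$ and vanishes near $|x|=1$ and near $s=1$. Then $\tilde v:=\zeta v$ satisfies the equation of Lemma 2.1 with

$$F=(\tilde A-\hat A)\nabla\tilde v-\hat b_1\tilde v+F',\qquad F_0=-\sum_{i,j}\partial_iM'_{ij}\,\partial_j\tilde v-\hat b_2\cdot\nabla\tilde v-\hat b_0\tilde v+F_0'.$$

The cutoff terms satisfy $|F'|\le C|v|$ and $|F_0'|\le C(\tau|v|+|\nabla v|)$. They are supported where $|x|\ge\frac12$ or $s\ge\frac12$, and there $\varphi\le4$. By (16) they contribute at most $C\tau^{n+4}e^{8\tau}$ to (4).

By (17), $s\le\gamma^4$ and $s\le\gamma$, the remaining terms contribute at most $C\epsilon^{4/3}$ times the left side of (4). We now fix $\epsilon$ so small that they are absorbed. Since $\varphi(x,a)\le1-\log a$, we obtain for large $\tau$ and every $Z$ allowed in Lemma 2.1

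$$\int_a^{1/2}\!\!\int_{B_{1/2}}v^2e^{2\tau\varphi}\le e^{9\tau}+Ce^{2\tau}a^{-2\tau}\int_Zv(x,a)^2dx. \tag{18}$$

*Return to $s=a$.* Let $r_1\le\frac16$, and let $\zeta_1\in C_c^\infty(B_{3r_1})$ satisfy $0\le\zeta_1\le1$ and $\zeta_1=1$ on $B_{2r_1}$. Set

$$\chi:=\zeta_1e^{-\tau|x|/(8r_1)},\qquad E(s):=\int\chi^2v(x,s)^2dx.$$

Testing (15) with $\chi^2v$ gives $-\tau E'\le C\int(|\nabla\chi|^2+\chi^2)v^2dx$. Hence

$$-E'\le C_1\tau r_1^{-2}E+C(r_1)\,e^{-\tau/2}\int_{B_1}v^2dx,$$

where $C_1\ge1$ does not depend on $r_1$.

Put $s_1:=r_1^2/(16C_1)$. On $B_{3r_1}\times(s_1,2s_1)$ we have $\varphi\ge-\log(2s_1)-18C_1$. Fix $r_1$ so small that this bound is at least $5$, and set $a_0:=\min\{s_1,1/256\}$.

On $B_{r_1}$ we have $\chi^2\ge e^{-\tau/4}$. Gronwall's inequality and (16) therefore give, for $s_1<s<2s_1$,

$$\int_{B_{r_1}}v(x,a)^2dx\le e^{3\tau/8}\big(E(s)+C\tau^{n+3}e^{-\tau/2}\big).$$

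The mean of $E$ over $(s_1,2s_1)$ is at most $Ce^{-10\tau}$ times the left side of (18). So for large $\tau$

$$\int_{B_{r_1}}v(x,a)^2dx\le e^{-\tau/9}+a^{-2\tau}\int_Zv(x,a)^2dx.$$

We undo the scaling, whose spatial Jacobian is at most $1$, and set $c_1:=r_1/\Lambda$. The choice $Z=B_{8\sqrt a}$ gives (a).

For (b), note that $v(x,a)=p(x_0+\rho Sx,t_0)$ does not depend on $a$. For fixed $\tau$ and sufficiently small $a$, its zero set in $B_{8\sqrt a}$ is an allowed choice of $Z$. $\diamond$

**Theorem 2.3** (Unique Continuation) *Let $p$ solve (10) with bounded coefficients, and let (11) hold with a regular Osgood modulus. Suppose that one of the following holds.*

*(a) $p(\cdot,t_0)$ vanishes on a set of positive measure.*

*(b) For some $x_0\in\Omega$ and all $k$, $N(x_0,r)=O(r^k)$ as $r\to0$.*

*Then $p(\cdot,t_0)=0$ in $\Omega$.*

**Proof.** In case (a) let $x_0$ be a density point of the zero set. Normalize $p$, and let $\Omega'\Subset\Omega$ be open and connected with $x_0\in\Omega'$. Call a pair $(x,\tau)\in\Omega'\times[\tau_1,\infty)$ *small* if

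$$N(x,c_1\rho(\tau))\le2e^{-\tau/9}.$$

By Lemma 2.2, the pair $(x_0,\tau)$ is small for every $\tau\ge\tau_1$. In case (b) this follows by letting $a\to0$.

Choose $K>1$ so large that $a:=c_1^2/(256\Lambda^2K)$ satisfies $a\le a_0$ and $2a^{-2}\le e^{(K-1)/9}$. By (13),

$$8\Lambda\sqrt a\,\rho(\tau)\le\tfrac12c_1\rho(K\tau).$$

Suppose that $(x,K\tau)$ is small, $x'\in\Omega'$ and $|x'-x|\le\frac12c_1\rho(K\tau)$. Then Lemma 2.2(a) gives

$$N(x',c_1\rho(\tau))\le e^{-\tau/9}+2a^{-2\tau}e^{-K\tau/9}\le2e^{-\tau/9}.$$

So $(x',\tau)$ is small.

Now let $x\in\Omega'$ and $\tau\ge\tau_1$ be arbitrary, and join $x_0$ to $x$ by a polygon in $\Omega'$. By (14) there are $J$ and points $x^J=x_0,\dots,x^0=x$ on it with $|x^j-x^{j-1}|\le\frac12c_1\rho(K^j\tau)$. Descending from the small pair $(x_0,K^J\tau)$, we find that $(x,\tau)$ is small.

Since $\rho(\tau)\ge1/\tau$, the set $\Omega'$ is covered by $C\tau^n$ balls of radius $c_1\rho(\tau)$ centered in $\Omega'$. Hence $\int_{\Omega'}p(x,t_0)^2dx\le C\tau^ne^{-\tau/9}$, which tends to $0$. Such sets $\Omega'$ exhaust $\Omega$. $\diamond$

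**Remark 2.4** Reversing time gives the corresponding theorem for forward equations. The Osgood condition cannot be omitted, even for stationary solutions, by the examples of *Mandache* [19].

## 3 Optimal Control Problem

Let $\Omega\subseteq\mathbb R^n$ be a bounded connected open set with smooth boundary, and let $Q_T:=\Omega\times(0,T)$. Fix $q$ with $3(n+2)<q<\infty$ and set

$$Y_T:=\{y\in W^{2,1}_q(Q_T)\mid y=0\text{ on }\partial\Omega\times(0,T)\},\qquad X:=\{z\in W^{2-2/q,q}(\Omega)\mid z=0\text{ on }\partial\Omega\}.$$

The space $X$ is the trace space of $Y_T$, and $Y_T\subseteq C([0,T];X)$. For $y\in Y_T$, both $y$ and $\nabla y$ are Hölder continuous on $\overline{Q_T}$, with exponent $\frac23$ in $x$ and $\frac13$ in $t$ ([17], Chapter II, §3). We assume throughout:

(A0) The function $G=G(x,y,\xi)\in\mathbb R^n$ is $C^2$ and the function $g=g(x,y,\xi)\in\mathbb R$ is $C^1$ on $\overline\Omega\times\mathbb R\times\mathbb R^n$. The symmetric part of $D_\xi G$ is positive definite at every point. Moreover $y_0\in X$, and $\alpha\le\beta$ belong to $L^\infty(\Omega)$.

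This includes the mean curvature flux $\xi/\sqrt{1+|\xi|^2}$, the fluxes $(1+|\xi|^2)^{(r-2)/2}\xi$ with $r>1$, and explosive terms such as $g=-y^3$. Controls acting on a part of $\Omega$ correspond to $\alpha=\beta=0$ outside that part.

Write $\mathcal G(y):=-\operatorname{div}G(x,y,\nabla y)+g(x,y,\nabla y)$. A *process* is a triple $(T,y,u)$ with $T>0$, $y\in Y_T$ and $y(0)=y_0$ which satisfies (1). Its control is *bang-bang* if $u(x,t)\in\{\alpha(x),\beta(x)\}$ a.e. in $Q_T$.

The first lemma is the $L^q$-version of the constraint qualification (A2') of [23].

**Lemma 3.1** *The map $y\mapsto(y_t+\mathcal G(y),y(0))$ from $Y_T$ to $L^q(Q_T)\times X$ is $C^1$. Its derivative at every point is an isomorphism, and*

$$\mathcal G'(y)h=-\operatorname{div}(A\nabla h+G_yh)+g_\xi\cdot\nabla h+g_yh,\qquad A:=D_\xi G, \tag{19}$$

*with all coefficients evaluated at $(x,y,\nabla y)$.*

**Proof.** We have $\mathcal G(y)=-A:D^2y+g_1(x,y,\nabla y)$ with $g_1\in C^1$. The norm of $Y_T$ controls $y$ and $\nabla y$ uniformly, so the map is $C^1$. Differentiating in the sense of distributions gives (19).

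In nondivergence form, (19) has continuous, uniformly elliptic principal coefficients. Its lower order coefficients lie in $L^q(Q_T)$, and $q>n+2$. For such operators the initial boundary value problem is uniquely solvable in $Y_T$ for all data in $L^q(Q_T)\times X$ ([17], Theorem IV.9.1). $\diamond$

**Lemma 3.2** *Along every process, the matrix $A$ satisfies (11) with the log-Lipschitz modulus on each compact cylinder in $Q_T$.*

**Proof.** Since $D_\xi G$ is $C^1$, the matrix $A$ is Hölder continuous with exponents $\frac23$ and $\frac13$. It remains to show that $\nabla y$ is log-Lipschitz in $x$.

Let $\zeta\in C_c^\infty(Q_T)$ equal $1$ near the cylinder, and put $w:=\zeta y$. Since $u$ is bounded, so is $w_t-A:D^2w$. Fix $(x_0,t_0)$ in the cylinder and set

$$F:=w_t-A(x_0,t_0):D^2w,\qquad R_r:=B_r(x_0)\times(t_0-r^2,t_0).$$

The function $F$ has compact support. For $r\le1$ we have $\int_{R_r}|F|^q\le Cr^{n+2}+Cr^{2q/3}$. Hence

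$$\int_{R_r}|F|^q\le Cr^{n+2}\qquad\forall\,r>0.$$

We have $w=\Gamma*F$, where $\Gamma$ is the heat kernel of the frozen operator. It satisfies $|D_x^k\Gamma(x,t)|\le C(|x|+\sqrt t)^{-n-k}$ for $k=1,2$.

Let $r:=|x_1-x_0|\le1$, and split the integral representing $\nabla w(x_1,t_0)-\nabla w(x_0,t_0)$. By Hölder's inequality and $q>n+2$, the part over $R_{2r}$ is at most $Cr$. On $R_{2^{j+1}r}\setminus R_{2^jr}$, $j\ge1$, the two kernels differ by at most $Cr(2^jr)^{-n-2}$, so each such shell contributes at most $Cr$. At most $C(2+\log(1/r))$ shells meet the support of $F$. $\diamond$

Let $f:X\to\mathbb R$ be locally Lipschitz and let $(T,\bar y,\bar u)$ be a process. We consider two optimality properties.

(A1) $f(y(T))\ge f(\bar y(T))$ for all processes $(T,y,u)$ with $y(T)$ near $\bar y(T)$ in $X$.

(A2) There is $\kappa>0$ such that

$$f(y(T'))\ge f(\bar y(T))+\kappa(T-T')$$

for all processes $(T',y,u)$ with $T'\le T$ and $(T',y(T'))$ near $(T,\bar y(T))$ in $\mathbb R\times X$.

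Property (A2) implies (A1). It says in addition that saving time has a first order cost.

**Theorem 3.3** (Necessary Conditions) *Assume (A0) and (A1). Then there are $\phi\in\partial f(\bar y(T))$, $H\in\mathbb R$, $t_*\in[0,T]$ and a continuous function $p$ on $Q_T$ with the following properties.*

*(a) For every $T'<T$, the function $p$ is a weak solution in $Q_{T'}$, with zero boundary values, of the adjoint equation along $\bar y$,*

$$-p_t-\operatorname{div}(A^T\nabla p+g_\xi p)+G_y\cdot\nabla p+g_yp=0. \tag{20}$$

*Its terminal value is $\phi$ in the sense of (23) below. Moreover $\bar u=\alpha$ a.e. where $p>0$, $\bar u=\beta$ a.e. where $p<0$, and*

$$\int_\Omega p(x,t)\,\bar y_t(x,t)\,dx=H\qquad\text{for a.e. }t\in(0,T). \tag{21}$$

*(b) We have $p=0$ for $t<t_*$. For every $t\in(t_*,T)$ the zero set of $p(\cdot,t)$ has measure zero. Hence $\bar u$ is bang-bang on $\Omega\times(t_*,T)$.*

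*(c) If $\phi\ne0$, then $t_*<T$. If $H\ne0$, then $t_*=0$.*

*(d) Under (A2) one can choose the multipliers so that $H\le-\kappa$. Hence $\bar u$ is bang-bang on all of $Q_T$.*

**Proof.** Under (A2) let $\Theta$ be the set of $\theta\in C[0,T]$ with $\int\theta\ge0$. If only (A1) is assumed, require $\int\theta=0$ and put $\kappa:=0$. For $k\in L^q(Q_T)$ let $h_k\in Y_T$ solve

$$h_t+\mathcal G'(\bar y)h=k,\qquad h(0)=0.$$

*Variations.* Let $\alpha\le u\le\beta$ and $\theta\in\Theta$. By Lemma 3.1 and the implicit function theorem, the problem

$$y_s=(1-\epsilon\theta(s))\big(\bar u+\epsilon(u-\bar u)-\mathcal G(y)\big),\qquad y(0)=y_0,$$

has for small $\epsilon>0$ a solution

$$y^\epsilon=\bar y+\epsilon h_k+o(\epsilon)\ \text{ in }Y_T,\qquad k:=u-\bar u-\theta\bar y_t.$$

Introduce the new time $t=\int_0^s(1-\epsilon\theta)$. Since $\mathcal G$, $\alpha$ and $\beta$ do not depend on time, we obtain a process with horizon $T-\epsilon\int\theta$ and final state $y^\epsilon(T)$. Optimality gives

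$$f^\circ(\bar y(T),h_k(T))\ge\kappa\int_0^T\theta.$$

The pairs $(h_k(T),\kappa\int\theta)$ form a convex subset of $X\times\mathbb R$. It misses the open convex cone $\{(z,r)\mid f^\circ(\bar y(T),z)<r\}$. Separation yields one $\phi\in\partial f(\bar y(T))$ with

$$\phi(h_k(T))\ge\kappa\int_0^T\theta\qquad\text{for all such }u,\theta. \tag{22}$$

*The adjoint state.* Let $U(t,s)$ be the evolution operator in $L^2(\Omega)$ for weak solutions of $h_t+\mathcal G'(\bar y)h=0$. For $s<T$, the operator $U(T,s)$ maps $L^2(\Omega)$ boundedly into $X$. Indeed, $h=U(\cdot,s)z$ is bounded by $C\|z\|_{L^2}$ away from time $s$ ([17], Chapter III, §8). Take a cutoff $\zeta(t)$ which vanishes up to a time later than $s$ and has $\zeta(T)=1$. By uniqueness of weak solutions, $\zeta h=h_{\zeta'h}\in Y_T$.

We may therefore define $p(t)\in L^2(\Omega)$ for $t<T$ by

$$\int_\Omega p(t)z\,dx=\phi(U(T,t)z)\qquad\forall\,z\in L^2(\Omega).$$

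Then $p(t)=U(T',t)^*p(T')$ for $t\le T'<T$. So $p$ is a weak solution of (20), and it is continuous in $Q_T$ by the De Giorgi–Nash theorem. Moreover

$$\phi(h_k(T))=\int_{Q_T}pk\qquad\text{for all }k\in L^q(Q_T)\text{ vanishing near }t=T. \tag{23}$$

(a) Take $\theta=0$ in (22), and $u=\bar u$ near $t=T$. Then $\int p(u-\bar u)\ge0$, which gives the assertion on $\bar u$. Next take $u=\bar u$ and $\theta\in\Theta$ with compact support in $(0,T)$. Then

$$-\int_0^T\theta(t)\int_\Omega p\,\bar y_t\,dx\,dt\ge\kappa\int_0^T\theta. \tag{24}$$

Functions $\theta$ of mean zero give (21).

(b) If $p(T')=0$, then $p(t)=0$ for all $t\le T'$. Let $t_*$ be the supremum of these times $T'$, or $0$ if there are none. For $t\in(t_*,T)$ we have $p(t)\ne0$. By Lemma 3.2, Theorem 2.3 applies on $\Omega'\times(t,t_1)$ for every connected open $\Omega'\Subset\Omega$ and every $t_1\in(t,T)$. A zero set of positive measure would therefore force $p(t)=0$.

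(c) Every element of $X$ equals $h_k(T)$ for some $k$, and the functions $k$ in (23) are dense in $L^q(Q_T)$. So $p\equiv0$ implies $\phi=0$. If $t_*>0$, then (21) gives $H=0$.

(d) Use (24) with $\int\theta=1$. $\diamond$

To verify (A2) we need to know that extra time can be put to use. Call $y_d\in W^{2,q}(\Omega)\cap X$ an *equilibrium* if $u_d:=\mathcal G(y_d)$ satisfies $\alpha\le u_d\le\beta$. Call it *interior* if $\alpha+m\le u_d\le\beta-m$ a.e. in $\Omega$ for some constant $m>0$.

The two terminal costs given as examples in [23] correspond to the following cases.

(B1) $f(z)=\|z-y_d\|_{L^1}$, where $y_d$ is an interior equilibrium, and $g=g(x,y)$ is nondecreasing in $y$.

(B2) $f(z)=\|z-y_d\|_{L^2}$, where $y_d$ is an equilibrium, $G=G(x,\xi)$, and $g=g(x,y)$ is nondecreasing in $y$.

**Lemma 3.4** *(a) Let $y_d$ be an interior equilibrium. There is $C_0$ such that every $z$ near $y_d$ in $X$ can be steered to $y_d$ by a solution of (1) in time $C_0\|z-y_d\|_{L^\infty}$.*

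*(b) Assume (B1) or (B2), and let $\bar z\in X$, $\bar z\ne y_d$. There are $\kappa,d>0$ such that from every $z$ near $\bar z$ there starts a solution $y\in Y_d$ of (1) with*

$$f(y(t))\le f(z)-\kappa t\qquad(0\le t\le d).$$

**Proof.** If $y_t+\mathcal G(y)=u$, then $w:=y-y_d$ satisfies

$$w_t+L_yw=u-u_d,\qquad L_y:=\int_0^1\mathcal G'(y_d+\sigma w)\,d\sigma. \tag{25}$$

The operator $L_y$ has the form (19). Its coefficient bounds and its ellipticity are uniform on bounded sets of states $y$.

(a) Apply the inverse function theorem at the constant solution $y_d\in Y_1$. For $k$ small in $L^q(Q_1)$ and $z$ near $y_d$, the problem

$$y_t+\mathcal G(y)=u_d+k,\qquad y(0)=z,$$

has a solution in a fixed bounded subset of $Y_1$, which depends continuously on $k$. Let $\tilde w$ be the weak solution of

$$\tilde w_t+L_y\tilde w=0,\qquad\tilde w(0)=z-y_d,$$

with zero boundary values. Then $\|\tilde w\|_{L^\infty}\le C_2\|z-y_d\|_{L^\infty}$ with a uniform $C_2$ ([17], Chapter III, §7).

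Put $C_0:=C_2/m$ and $d:=C_0\|z-y_d\|_{L^\infty}$. We may assume $d>0$. For $z$ close to $y_d$ we have $d<1$, and the closed convex set

$$\mathcal K:=\{k\in L^q(Q_1)\mid|k|\le m,\ k=0\text{ for }t>d\}$$

consists of functions small enough for the construction above.

The map $k\mapsto-d^{-1}\tilde w\,\mathbf 1_{\{t<d\}}$ sends $\mathcal K$ into itself. It is continuous, because the coefficients of $L_y$ depend continuously on $k$ in the maximum norm. Its image is relatively compact in $L^2$ by the energy estimate and the Aubin–Lions lemma. Being uniformly bounded, the image is also relatively compact in $L^q$.

Schauder's theorem gives a fixed point $k$. For this $k$, the functions $w$ and $(1-t/d)\tilde w$ solve the same linear problem (25) on $(0,d)$. Hence $w(d)=0$. The control $u_d+k$ respects the bounds.

(b) In case (B1) put $\lambda:=m/(1+\|\bar z-y_d\|_{L^\infty})$, and in case (B2) put $\lambda:=0$. We use the feedback $u=u_d-\lambda(y-y_d)$.

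To solve the resulting equation, choose any $\hat y\in Y_1$ with $\hat y(0)=\bar z$, and set

$$\hat k:=\hat y_t+\mathcal G(\hat y)+\lambda(\hat y-y_d).$$

Replacing $\hat k$ by $u_d$ on a short interval $(0,d)$ is a small change in $L^q(Q_1)$. Apply Lemma 3.1, with $g+\lambda y$ in place of $g$, and the inverse function theorem. For $z$ near $\bar z$ we obtain a solution of the feedback equation in $Y_d$ which depends continuously on $z$. After shrinking $d$ and the neighborhood, $\|y(t)-\bar z\|_{L^\infty}\le1$. Then $u$ respects the bounds.

In case (B2), test (25) with $w$ and use Poincaré's inequality. In case (B1), test with $w/\sqrt{w^2+\sigma^2}$. The divergence term is bounded below by

$$-C\int_\Omega\frac{\sigma^2w^2}{(w^2+\sigma^2)^{3/2}}\,dx\ge-C\sigma,$$

and we let $\sigma\to0$. In both cases $f(y(t))\le e^{-ct}f(z)$ with a uniform $c>0$. Since $f(\bar z)>0$, the assertion follows. $\diamond$

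**Theorem 3.5** (Bang-Bang Principle) *Assume (A0). In each of the following problems, the control of every optimal process is bang-bang on all of $Q_T$.*

*(a) Minimize $T$ subject to $y(T)=y_d$, where $y_d$ is an interior equilibrium.*

*(b) Minimize $f(y(T))$ for fixed $T$, where (B1) or (B2) holds and the minimal value is positive.*

*(c) Minimize $T+f(y(T))$ with free $T$, where $f:X\to\mathbb R$ is locally Lipschitz.*

*(d) Minimize $T$ subject to $f(y(T))\le\sigma$, where $f:X\to\mathbb R$ is locally Lipschitz and $\sigma$ lies outside a Lebesgue null set determined by the data.*

**Proof.** Let $(T,\bar y,\bar u)$ be optimal. By Theorem 3.3(d) it suffices to verify (A2) for some locally Lipschitz cost. Let $(T',y,u)$ be a competing process as in (A2).

(a) Continue the process by Lemma 3.4(a). Minimality of $T$ gives

$$T'+C_0\|y(T')-y_d\|_{L^\infty}\ge T.$$

This is (A2) with $\kappa=1$ for the cost $C_0\|z-y_d\|_{L^\infty}$.

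(b) Continue the process up to time $T$ by Lemma 3.4(b), with $\bar z=\bar y(T)$. Optimality gives $f(\bar y(T))\le f(y(T'))-\kappa(T-T')$, which is (A2).

(c) Here (A2) holds with $\kappa=1$ by the definition of the problem.

(d) The infimal time $T^*(\sigma)$ is a nonincreasing function of $\sigma$. It therefore has a finite derivative at almost every point where it is finite. At such a point there is $C$ with

$$T^*(\sigma')\ge T-C(\sigma'-\sigma)^+$$

for all $\sigma'$ below some level larger than $\sigma$. Taking $\sigma'=f(y(T'))$ gives $T'\ge T-C(f(y(T'))-\sigma)^+$. This is (A2) with $\kappa=1$ for the cost $C(f-\sigma)^+$, which vanishes at $\bar y(T)$. $\diamond$

**Remark 3.6** (Extensions and limits)

(a) In Theorem 3.5 the adjoint state is continuous and its zero set is null at *every* time in $(0,T)$. By dominated convergence, the optimal control has a representative in $C((0,T);L^r(\Omega))$ for all $r<\infty$.

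(b) We use no global existence theory for (1). The theorems apply to any optimum in a class of weak solutions containing our processes, provided its state lies in $Y_T$. Conditions for this regularity are given in [17], Chapter V, and in [18].

(c) For fixed $T$ and a general cost with $0\notin\partial f(\bar y(T))$, Theorem 3.3 gives the bang-bang property on a terminal interval, and on the whole interval unless $H=0$. We do not know whether $t_*>0$ can occur when $H=0$. We also do not treat time dependent data, running costs, or exact targets for controls acting on a proper part of $\Omega$.

The following example shows why the Hölder continuity supplied by $L^q$-theory cannot replace Lemma 3.2.

**Example 3.7** For $n\ge3$, *Filonov* [11] constructs a symmetric, uniformly elliptic matrix $A(x)$ which is Hölder continuous of every order less than $1$, together with a function $0\ne\psi\in C_c^\infty(\mathbb R^n)$ such that

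$$-\operatorname{div}(A\nabla\psi)=\lambda\psi.$$

Let $\Omega$ be a ball containing the support of $\psi$. Consider weak solutions of

$$y_t-\operatorname{div}(A\nabla y)=u,\qquad|u|\le1,$$

with zero initial and boundary values. The function $I(t):=\int\psi\,y(t)\,dx$ satisfies $I'+\lambda I=\int\psi u\,dx$.

For every small $\sigma>0$, the set $\{z\mid\int\psi z\,dx\ge\sigma\}$ is therefore reached in minimal time by every admissible control which equals $\operatorname{sgn}\psi$ where $\psi\ne0$. Such a control is arbitrary outside the support of $\psi$. So the conclusion of Theorem 3.5(d) fails for this equation on a whole interval of levels.

**Remark 3.8** We indicate the closest earlier results and the origin of the techniques used above.

(a) For linear equations the bang-bang principle goes back to *Fattorini* [10]. For the heat equation with pointwise bounds see *Kunisch/Wang* [15] and *Apraiz/Escauriaza/Wang/Zhang* [1]. Semilinear equations, under various constraints, are treated by *Barbu* [2], *Phung/Wang/Zhang* [21] and *Kunisch/Wang* [16]. Several of these works allow exact targets with localized controls. In the parabolic problems for which they prove the principle, the principal coefficients do not depend on the state.

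(b) For a gradient dependent flux, necessary conditions are given by *Staib* [23] and *Casas/Fernández/Yong* [4]. Our separation argument is that of [23], Theorem 2.1. The change of time leading to (21) is classical. For Hamiltonian conditions in parabolic time optimal control see *Raymond/Zidani* [22] and *Bonifacius/Pieper* [3]. Lemma 3.4(a) is a quasilinear counterpart of the finite time steering in [2]. The proof of Theorem 3.5(d) uses the calmness argument of *Clarke* [5].

(c) For coefficients which are Lipschitz in space, the unique continuation property of Theorem 2.3 is due to *Escauriaza/Fernández* [8], *Escauriaza/Fernández/Vessella* [9] and *Koch/Tataru* [14]. The convexified Gaussian weight comes from [8], the use of a shift $a$ and of the resulting boundary term follows [9], and the exponent $\frac13$ is that of [14]. Parabolic Carleman estimates with a divergence on the right side were developed by *Imanuvilov/Yamamoto* [12].

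(d) For *elliptic* equations, strong unique continuation under the Osgood condition and mild further hypotheses was proved by *Jeznach* [13]. Theorem 2.3 is a parabolic counterpart. Smoothing the coefficients at a scale tied to the large parameter is an idea of *Colombini/De Giorgi/Spagnolo* [6]. *Del Santo/Prizzi* [7] use such a smoothing to prove backward uniqueness under an Osgood condition in *time*. The available time regularity of $A$ in (20) falls well short of that condition, which is why we use (21) instead.

## References

[1] *Apraiz, J., Escauriaza, L., Wang, G., Zhang, C.*, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16, 2433–2475 (2014).

[2] *Barbu, V.*, Analysis and Control of Nonlinear Infinite Dimensional Systems, Academic Press (1993).

[3] *Bonifacius, L., Pieper, K.*, Strong stability of linear parabolic time-optimal control problems, ESAIM Control Optim. Calc. Var. 25 (2019).

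[4] *Casas, E., Fernández, L.A., Yong, J.*, Optimal control of quasilinear parabolic equations, Proc. Roy. Soc. Edinburgh A 125, 545–565 (1995).

[5] *Clarke, F.H.*, Optimization and Nonsmooth Analysis, Wiley (1983).

[6] *Colombini, F., De Giorgi, E., Spagnolo, S.*, Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps, Ann. Scuola Norm. Sup. Pisa 6, 511–559 (1979).

[7] *Del Santo, D., Prizzi, M.*, Backward uniqueness for parabolic operators with non-Lipschitz coefficients, arXiv:math/0402138 (2004).

[8] *Escauriaza, L., Fernández, F.J.*, Unique continuation for parabolic operators, Ark. Mat. 41, 35–60 (2003).

[9] *Escauriaza, L., Fernández, F.J., Vessella, S.*, Doubling properties of caloric functions, Appl. Anal. 85, 205–223 (2006).

[10] *Fattorini, H.O.*, Time-optimal control of solutions of operational differential equations, SIAM J. Control 2, 54–59 (1964).

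[11] *Filonov, N.*, Second-order elliptic equation of divergence form having a compactly supported solution, J. Math. Sci. 106, 3078–3086 (2001).

[12] *Imanuvilov, O.Yu., Yamamoto, M.*, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, Publ. RIMS 39, 227–274 (2003).

[13] *Jeznach, C.*, Elliptic unique continuation below the Lipschitz threshold, arXiv:2507.23614 (2025).

[14] *Koch, H., Tataru, D.*, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, Comm. Partial Differential Equations 34, 305–366 (2009).

[15] *Kunisch, K., Wang, L.*, Time optimal control of the heat equation with pointwise control constraints, ESAIM Control Optim. Calc. Var. 19, 460–485 (2013).

[16] *Kunisch, K., Wang, L.*, Bang-bang property of time optimal controls of semilinear parabolic equation, Discrete Contin. Dyn. Syst. 36, 279–302 (2016).

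[17] *Ladyzhenskaya, O.A., Solonnikov, V.A., Ural'ceva, N.N.*, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc. (1968).

[18] *Lieberman, G.M.*, Second Order Parabolic Differential Equations, World Scientific (1996).

[19] *Mandache, N.*, On a counterexample concerning unique continuation for elliptic equations in divergence form, Math. Phys. Anal. Geom. 1, 273–292 (1998).

[20] *Miller, K.*, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients, Arch. Rational Mech. Anal. 54, 105–117 (1974).

[21] *Phung, K.D., Wang, L., Zhang, C.*, Bang-bang property for time optimal control of semilinear heat equation, Ann. Inst. H. Poincaré Anal. Non Linéaire 31, 477–499 (2014).

[22] *Raymond, J.-P., Zidani, H.*, Pontryagin's principle for time-optimal problems, J. Optim. Theory Appl. 101, 375–402 (1999).

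[23] *Staib, T.*, On Necessary Optimality Conditions for Optimal Control Problems, Institut für Angewandte Mathematik, Universität Erlangen–Nürnberg.
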